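\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\Ex}{\mathrm{E}}
\begin{document}
\title{From Stability to Speed in Biased Min-Consensus: Time Constants Within Absolute Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biased min-consensus is a distributed protocol for computing shortest paths. Its global asymptotic stability is well established, but explicit error estimates are upper bounds, mostly for positive weights and overestimated initial states. In this paper, we determine its speed on a fixed finite directed graph with real weights and a common gain, normalized to one. Whenever an equilibrium exists, we prove that the best time constant of exponential convergence from initial errors at most $R$ equals, up to absolute constant factors, an index defined by the walks of the graph. We also prove that, once the linear drift of the states is removed, the slowest asymptotic rate over all graphs with $n$ nodes is $(2\pi^2+o(1))/n^2$, as on a directed ring. When every node can reach a leader and all cycles of followers have positive weight, we further obtain the worst-case settling time within a factor of 18 for every accuracy $\delta\le R/4$. Examples, including mazes with unit edge weights, illustrate the results.
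\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols let a network compute a global quantity by local exchanges. Their usefulness depends on how long this takes. For linear consensus on an undirected graph, the speed is given by one graph parameter, the algebraic connectivity \cite{om}.

Zhang and Li \cite{zl} added edge weights to the min-consensus protocol. They proved that, on a connected undirected graph with positive weights and static leaders, the resulting biased min-consensus converges globally and asymptotically to the shortest path solution. Mo and Yu \cite{my} established exponential stability for initial states that overestimate the solution. Mo {\it et al.} \cite{mw} designed prescribed-time gains and studied exponential input-to-state stability. Huang {\it et al.} \cite{hzm} bounded overestimates on directed graphs by a Poisson-type sum along a shortest path. Recently, Mo {\it et al.} \cite{mqd} treated generalized path costs, and modified the dynamics to reach prescribed-time convergence from arbitrary initial states. In discrete time, underestimates are known to rise slowly across short edges \cite{mdb}.

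Related results exist in other fields. The protocol is the value equation of a continuous-time Markov decision chain. For such chains, Lembersky \cite{lem} proved that the value minus a linear term converges, and Zijm \cite{zijm} that it does so exponentially. Thus the mere existence of an exponential rate for each trajectory is known. Damped value iteration has residuals of order $k^{-1/2}$ when a fixed point exists \cite{csv}, and Akian {\it et al.} \cite{agnt} obtained geometric bounds under irreducibility assumptions. The transients of the undamped Bellman--Ford iteration are bounded in \cite{cfn,mns}.

To our knowledge, none of these works identifies a graph parameter that determines the speed of the protocol on each graph. We give such a parameter. Roughly speaking, the protocol behaves over a time $s$ like $s$ Bellman--Ford rounds in which the length of a walk may be missed by $\sqrt s$. Arcs of negative weight and cycles of zero weight are allowed, and leaders need not be present. Throughout, the graph is finite and fixed, and all nodes use the same gain.

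Section \ref{s2} introduces the graph parameters. Section \ref{s3} establishes the time constant and the asymptotic rate. Section \ref{s4} sharpens the analysis for shortest path planning, Section \ref{s5} works out examples, and Section \ref{s6} concludes. Our contributions, stated for unit gain, are the following.
\begin{itemize}
\item[1)] On every graph that admits an equilibrium, and for every bound on the initial error, the best time constant is determined within absolute constant factors (Theorem 1). This yields a necessary and sufficient condition for global exponential stability.
\item[2)] For arbitrary real weights, after the linear drift is removed, the slowest asymptotic rate on $n$ nodes is shown to be $(2\pi^2+o(1))/n^2$ (Theorem 2 and Corollary 2).
\item[3)] When leaders are reachable and cycles of followers are positive, as in \cite{zl}, the worst-case error and settling time are bounded from both sides, with underestimates included (Theorem 3).
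\end{itemize}

\section{Background}\label{s2}

This section fixes the notation and recalls the tools used later.

\subsection{Graph Theory}

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a directed graph with $n$ nodes. An arc $(i,j)$ has a real weight $w_{ij}$ and allows node $i$ to read node $j$. Every neighbor set $\mathbb N(i)=\{j\mid(i,j)\in\mathbb E\}$ is nonempty. Loops are allowed, but we exclude the trivial case in which all arcs are loops. An undirected edge is a pair of opposite arcs.

A walk $P$ may repeat nodes. Its length $|P|$ is its number of arcs, and its weight is $w(P)$. A cycle is a closed walk of positive length with no other repetition, and its mean is its weight divided by its length. Unless stated otherwise, the following holds.

{\it Assumption 1:} No cycle has negative weight, and a cycle of weight zero can be reached from every node.

Let $d(i,j)$ be the least weight of a walk from $i$ to $j$, or $+\infty$ if there is none. As in min-plus algebra \cite{bcoq}, a node on a zero cycle is called {\it critical}. Two critical nodes are in the same {\it class} if a closed walk of weight zero contains both. We use two further parameters:
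\begin{itemize}
\item $g$ is the least integer such that every class contains a zero cycle of length at most $g$;
\item $\mu>0$ is the least mean of a cycle without critical nodes, with $\mu=+\infty$ if there is no such cycle.
\end{itemize}

{\it Definition 1} (Detour): The detour of a walk $P$ from $i$ to $j$ is
\[
\Delta(P)=\min_c\{w(P)+d(j,c)-d(i,c)\},
\]
where $c$ ranges over the critical nodes reachable from $j$.

{\it Definition 2} (Walk index): For $R>0$, $\kappa(R)$ is the least integer $s\ge1$ with the following property. For every walk $P$ with $|P|\ge s$ and $\Delta(P)\le R$, and every integer $k\ge s$, some walk $P'$ with the same first and last nodes satisfies
\begin{equation}\label{index}
k\le|P'|\le k+\sqrt s,\quad w(P')\le w(P)+\Delta(P)/8.
\end{equation}

\subsection{The Bellman Operator}

Vector inequalities and minima are componentwise, a scalar added to a vector is added to each component, and $\|\cdot\|$ is the maximum norm. Define
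\[
(Tx)_i=\min_{j\in\mathbb N(i)}\{x_j+w_{ij}\}.
\]
Then $(T^kx)_i$ is the minimum of $w(P)+x_j$ over all $j$ and all walks $P$ of length $k$ from $i$ to $j$. The map $T$ is concave, preserves order, and commutes with infima and with addition of scalars. In particular, it is nonexpansive.

An {\it equilibrium} is a vector $v\in\mathbb R^n$ with $Tv=v$. Its {\it reduced weights} $w^v_{ij}=w_{ij}+v_j-v_i$ are nonnegative, and every node has an outgoing {\it tight} arc, i.e., one with $w^v_{ij}=0$. To {\it normalize at $v$} is to replace $x$ by $x-v$ and $w$ by $w^v$. This preserves cycle weights, detours and $\kappa$. The zero cycles are exactly the cycles of tight arcs. Hence Assumption 1 is necessary for an equilibrium to exist.

We use the following theorem of Cominetti {\it et al.} \cite{csv}. If $T$ is a nonexpansive self-map of a convex set of diameter $r$ in a normed space, $0<a<1$, and $y^{m+1}=(1-a)y^m+aTy^m$ starts in this set, then
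\begin{equation}\label{csv}
\|Ty^m-y^m\|\le r/\sqrt{\pi ma(1-a)}.
\end{equation}

\section{Biased Min-Consensus}\label{s3}

We first describe the protocol and derive its properties. The two theorems on its speed then follow.

\subsection{Protocol}

The biased min-consensus protocol is
\begin{equation}\label{bmc}
\varepsilon\dot x_i=-x_i+\min_{j\in\mathbb N(i)}\{x_j+w_{ij}\},\quad i\in\mathbb V.
\end{equation}
A static {\it leader} is a node whose only outgoing arc is a loop of weight zero, and the other nodes are {\it followers}. With this convention, (\ref{bmc}) includes the protocol of \cite{zl}. We set $\varepsilon=1$. For general $\varepsilon>0$, all times are multiplied by $\varepsilon$.

The flow of (\ref{bmc}) is a limit of compositions of Euler steps $(1-a)I+aT$. It therefore preserves order, commutes with addition of scalars, and is nonexpansive. In particular, $\|x(t+h)-x(t)\|$ and $\|\dot x(t)\|$ are non-increasing in $t$. We measure the error by
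\[
V(x)=\min\{r\mid v\le x\le v+r\text{ for some equilibrium }v\},
\]
which is twice the distance to the set of equilibria. Each {\it box} $\{x\mid v\le x\le v+r\}$ is invariant under $T$ and under the flow, so $V(x(t))$ is non-increasing.

{\it Definition 3} (Time constant): For $R>0$, $\tau(R)$ is the infimum of the numbers $\tau>0$ such that every trajectory with $V(x(0))\le R$ satisfies
\begin{equation}\label{tau}
V(x(t))\le2^{1-t/\tau}V(x(0)),\quad t\ge0.
\end{equation}

\subsection{Properties}

The first lemma rests on the classical description of min-plus eigenvectors \cite{bcoq}.

{\it Lemma 1:} Equilibria exist, and $\Delta(P)$ is the minimum of $w^v(P)$ over all equilibria $v$.

{\it Proof:} For critical $c$, the identity $d(i,c)=\min_{j\in\mathbb N(i)}\{w_{ij}+d(j,c)\}$ holds for all $i$, including $i=c$. Hence, for any real numbers $a_c$,
\begin{equation}\label{eq}
v_i=\min_{c\text{ critical}}\{d(i,c)+a_c\}
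\end{equation}
defines an equilibrium. Let $P$ run from $i$ to $j$. Take $a_c=0$ for a minimizer $c$ in Definition 1, and take the other numbers large. Then $w^v(P)=\Delta(P)$.

Conversely, let $v$ be any equilibrium. Following tight arcs from $j$ leads to a critical node $c$, so $v_j\ge d(j,c)+v_c$. Also $v_i\le d(i,c)+v_c$. Thus $w^v(P)\ge\Delta(P)$. $\hfill\Box$

Let $N_t$ be a Poisson process of rate one, and let $\Gamma_B$ be its $B$th jump time, with $\Gamma_0=0$ and $\Gamma_\infty=\infty$. Variation of constants gives
\begin{equation}\label{voc}
x(t)=e^{-t}x(0)+\int_0^te^{-u}\,Tx(t-u)\,du.
\end{equation}
The next two lemmas collect standard estimates. Inequality (\ref{cher}) is the nonlinear Chernoff estimate \cite{mo}.

{\it Lemma 2:} For $t>0$ and integers $k\ge0$,
\begin{align}
\|\dot x(t)\|&\le V(x(0))/\sqrt{\pi t},\label{smooth}\\
\|x(k)-T^kx(0)\|&\le\sqrt k\,\|\dot x(0)\|.\label{cher}
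\end{align}

{\it Proof:} For (\ref{smooth}), apply (\ref{csv}) on a smallest box containing $x(0)$, with $a=t/m$, and let $m\to\infty$.

Let $\eta=\|\dot x(0)\|$ and $\phi_k(t)=\|x(t)-T^kx(0)\|$. Then $\phi_0(t)\le\eta t$ and $\phi_k(0)\le\eta k$. By (\ref{voc}),
\[
\phi_k(t)\le e^{-t}\eta k+\int_0^te^{-u}\phi_{k-1}(t-u)\,du.
\]
The functions $\eta\Ex|N_t-k|$ satisfy these relations with equality. By induction, $\phi_k(k)\le\eta\Ex|N_k-k|\le\eta\sqrt k$. $\hfill\Box$

{\it Lemma 3:} Let $i_0,i_1,\ldots$ be an infinite walk whose first $k$ arcs have total weight $W_k$. For $B\in\{0,1,\ldots,\infty\}$, put $M=\min\{B,N_t\}$ and $\zeta=\max\{t-\Gamma_B,0\}$. Then
\[
\Ex\,(T^Mx(\zeta))_{i_0}\le x_{i_0}(t)\le\Ex\,[W_M+x_{i_M}(\zeta)].
\]

{\it Proof:} Both bounds are equalities for $B=0$. To pass from $B$ to $B+1$, condition on the first jump time and use (\ref{voc}). The upper bound then follows from $(Ty)_{i_0}\le w_{i_0i_1}+y_{i_1}$. The lower bound follows from monotonicity and from $T(\Ex Y)\ge\Ex(TY)$. Dominated convergence gives the case $B=\infty$. $\hfill\Box$

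We next bound the walk index. Rerouting long walks through a short critical cycle is a standard device in the study of transients \cite{cfn,mns}.

{\it Lemma 4:} $\kappa(R)\le2n+g^2+R/\mu$.

{\it Proof:} Let $s=\lfloor2n+g^2+R/\mu\rfloor$. Let $P$ run from $i$ to $j$, with $|P|\ge s$ and $\Delta(P)\le R$. It splits into a path and cycles of total length at least $s-n+1>R/\mu$. If $P$ had no critical node, Lemma 1 would give $\Delta(P)>R$. So $P$ meets a class.

Choose $c$ in this class on a zero cycle of length at most $g$. Inserting a closed walk of weight zero into $P$ shows that $d(i,c)+d(c,j)\le w(P)$. Join shortest paths from $i$ to $c$ and from $c$ to $j$, which have fewer than $2n$ arcs in total. For any $k\ge s$, inserting copies of the cycle brings the length into $[k,k+g]$. Since $g\le\sqrt s$, (\ref{index}) holds. $\hfill\Box$

The following two lemmas relate the index to the dynamics, one in each direction.

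{\it Lemma 5:} If $V(x(0))\le R$, then $V(x(83\kappa(R)))\le V(x(0))/2$.

{\it Proof:} Let $r=V(x(0))$ and $s=\kappa(R)$. Normalize so that $0$ is an equilibrium and $0\le x(0)\le r$. Put $y=x(82s)$. Since $82\pi>256$, (\ref{smooth}) gives
\[
\eta:=\|Ty-y\|\le r/(16\sqrt s).
\]
Fix $k,l\ge s$ and a node $i$. Write $(T^ly)_i=w(P)+y_j$, where $P$ has length $l$ and runs from $i$ to $j$. As $T^ly\le r$ and $y\ge0$, Lemma 1 gives $\Delta(P)\le w(P)\le r$. Take $P'$ from (\ref{index}). Consecutive iterates of $y$ differ by at most $\eta$, so
\[
(T^ky)_i\le(T^{|P'|}y)_i+\sqrt s\,\eta\le(T^ly)_i+3r/16.
\]
By symmetry, $\|T^ky-T^ly\|\le3r/16$. The vector $z=\liminf_lT^ly$ is an equilibrium, because $T$ is continuous and commutes with infima. It satisfies $\|T^sy-z\|\le3r/16$. By (\ref{cher}), $\|x(83s)-z\|\le r/4$, and so $V(x(83s))\le r/2$. $\hfill\Box$

{\it Lemma 6:} If (\ref{tau}) holds whenever $V(x(0))\le R$, then $\kappa(R)\le220000\,\tau$.

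{\it Proof:} We have $\|\dot x\|\le V(x)$, and $V$ is 2-Lipschitz. Hence $V(x(t))\ge e^{-2t}V(x(0))$. Some arc is not a loop, so $V$ is not identically zero, and by continuity some state has $0<V\le R$. It follows that $\tau\ge(\ln2)/2>1/3$.

We next enlarge the region of validity of (\ref{tau}). Suppose that $v\le x(0)\le v+r$ for an equilibrium $v$ and some $r\ge R$. The trajectory starting at $\tilde x(0)=\min\{x(0),v+R\}$ satisfies $\tilde x(t)\le x(t)\le\tilde x(t)+r-R$ and $V(\tilde x(2\tau))\le R/2$. Thus $V(x(2\tau))\le r-R/2$. Two applications reduce an error of $2R$ to $R$ in time $4\tau$. Consequently,
\begin{equation}\label{double}
V(x(t))\le2^{5-t/\tau}r\quad\text{if }V(x(0))\le r\le2R.
\end{equation}

Set $q=\lceil10\tau\rceil$, $h=\lceil64\sqrt q\rceil$ and $s=4h^2$. Then $s\le4\cdot65^2\cdot13\tau<220000\,\tau$. Let $P$ run from $i$ to $j$, with $|P|\ge s$ and $\Delta:=\Delta(P)\le R$. By Lemma 1, we may normalize so that $w(P)=\Delta$. If $\Delta>0$, let $r=2\Delta$. Otherwise, choose $r\in(0,2R]$ smaller than every positive arc weight.

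Let $u_j=0$, let all other components of $u$ equal $r$, and define
\begin{equation}\label{test}
y=\min_{m\ge0}\Big\{T^mu+\frac rh|m-h|\Big\}.
\end{equation}
Then $0\le y\le T^hu\le r$ and
\[
Ty=\min_{m\ge1}\Big\{T^mu+\frac rh|m-1-h|\Big\}.
\]
The term $m=0$ may be added to the last minimum, since it exceeds $r$. Comparing term by term gives $\|Ty-y\|\le r/h$.

Apply (\ref{cher}) and (\ref{double}) to the trajectory starting at $y$. This gives
\[
V(T^qy)\le r/32+2\sqrt q\,r/h\le r/16.
\]
Hence all $T^ky$ with $k\ge q$ lie in one box of side $r/16$. For $l=|P|-h\ge q$, we have $(T^ly)_i\le(T^{|P|}u)_i\le\Delta$. So $(T^ky)_i\le\Delta+r/16$ for every $k\ge s$. By (\ref{test}), some $m\ge0$ satisfies
\[
(T^{k+m}u)_i+\frac rh|m-h|\le\Delta+\frac r{16}<r.
\]
Both terms on the left are nonnegative. Therefore $m<2h=\sqrt s$, and a walk $P'$ attaining $(T^{k+m}u)_i$ ends at $j$ and has weight at most $\Delta+r/16$. If $\Delta>0$, this bound is $w(P)+\Delta/8$. If $\Delta=0$, the choice of $r$ forces $w(P')=0$. In both cases (\ref{index}) holds, so $\kappa(R)\le s$. $\hfill\Box$

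\subsection{Stability}

The main theorem now follows. Its hypothesis is necessary for any trajectory to converge.

{\it Theorem 1:} Under Assumption 1, every trajectory of (\ref{bmc}) converges to an equilibrium $x^*$, and
\[
V(x(t))/2\le\|x(t)-x^*\|\le V(x(t)).
\]
For every $R>0$,
\begin{equation}\label{main}
\frac{\kappa(R)}{220000}\le\tau(R)\le83\,\kappa(R).
\end{equation}
In particular, $\tau(R)\le83(2n+g^2+R/\mu)$.

{\it Proof:} Iterating Lemma 5 and using the monotonicity of $V(x(t))$ gives (\ref{tau}) with $\tau=83\kappa(R)$. Lemma 6 gives the lower bound, and Lemma 4 gives the last assertion. After time $t$, the trajectory stays in a box of side $V(x(t))\to0$. Hence it converges to an equilibrium in that box, which proves the two-sided estimate of $\|x(t)-x^*\|$. $\hfill\Box$

{\it Corollary 1:} Under Assumption 1, the set of equilibria is globally exponentially stable, i.e., $\sup_R\tau(R)<\infty$, if and only if every strongly connected component that contains a cycle contains a critical node. Otherwise, $\tau(R)$ is of exact order $R$ as $R\to\infty$.

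{\it Proof:} Suppose that the condition holds. The rerouting in Lemma 4 handles every walk that meets a critical node, for any $s\ge2n+g^2$ and any $R$. Any other walk from $i$ to $j$ of length at least $n$ contains a cycle, so $d(i,c)+d(c,j)$ is finite for some critical $c$. The weights of such walks tend to infinity with their length. Beyond a length independent of $R$, they can therefore be rerouted through $c$ at no extra weight. Thus $\kappa$ is bounded.

Now suppose that a component has a cycle $C$ but no critical node. Let $P$ traverse $C$ exactly $\lfloor R/w(C)\rfloor$ times, so that $\Delta(P)\le R$. Closed walks at the same node stay in the component, and their weights tend to infinity with their length. So (\ref{index}) fails for large $k$, which forces $\kappa(R)>|P|$. Both claims now follow from Theorem 1. $\hfill\Box$

\subsection{Asymptotic Rate}

The constants in (\ref{main}) have not been optimized. For the rate as $t\to\infty$, however, the sharp coefficient of $g^2$ can be found. We adapt reflection coupling \cite{lr} and the modulus-of-continuity method \cite{ac}, applying them to two instants of one trajectory.

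{\it Lemma 7:} For each $L\ge1$ there is $\alpha>0$ such that, on every strongly connected graph with zero weights and $n\le\alpha g^2$,
\[
V\big(x((L+4)g^2)\big)\le3e^{-2\pi^2L}\,V(x(0)).
\]

{\it Proof:} Here the equilibria are the constant vectors, and $V(x)=\max_ix_i-\min_ix_i$. By scaling, we may assume $0\le x(0)\le1$. It suffices to show that the left side is at most $2e^{-2\pi^2L}+o(1)$ along any sequence of graphs and initial states with $n/g^2\to0$. Along such a sequence $g\to\infty$, since $g\le n$. By (\ref{smooth}),
\begin{equation}\label{lip}
\|Tx(t)-x(t)\|=\|\dot x(t)\|\le1/g,\quad t\ge g^2.
\end{equation}
Fix a node $c$ on a cycle of length $g$.

{\it Step 1: The trajectory becomes nearly periodic.} Put $y=x(g^2)$ and $f(l)=(T^ly)_c$. Then $|f(l+1)-f(l)|\le1/g$ and $f(l+g)\le f(l)$. So the average
\[
F(l)=\big(f(l)+\cdots+f(l+g-1)\big)/g\in[0,1]
\]
is non-increasing. Fix an integer $m\ge1$. Dividing $[0,3nm]$ into $m$ equal intervals, we find an integer $k\in[n,3nm-2n]$ with $F(k-n)-F(k+2n)\le1/m$.

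For a node $i$, take paths from $i$ to $c$ and from $c$ to $i$, of lengths $a,b<n$. For $l\ge a$, we have $f(l+b)\le(T^ly)_i\le f(l-a)$. Hence both $(T^ly)_i$ and $(T^{l+g}y)_i$ lie in $[f(l+g+b),f(l-a)]$. The length $\psi(l)\ge0$ of this interval satisfies $|\psi(l+1)-\psi(l)|\le2/g$ and
\[
\sum_{l=k}^{k+g-1}\psi(l)=g\big(F(k-a)-F(k+g+b)\big)\le\frac gm.
\]
Averaging the first $p=\lceil g/\sqrt m\rceil$ terms gives
\[
\psi(k)\le\frac g{mp}+\frac{p-1}g\le\frac2{\sqrt m}.
\]
Thus $\|T^{k+g}y-T^ky\|\le2/\sqrt m$. By (\ref{cher}),
\[
\|x(g^2+k+g)-x(g^2+k)\|\le\frac2{\sqrt m}+\frac{2\sqrt{3nm}}g.
\]
Eventually $k\le g^2$. Since $m$ is arbitrary and the flow is nonexpansive,
\begin{equation}\label{per}
\sup_{t\ge2g^2}\|x(t+g)-x(t)\|=o(1).
\end{equation}

{\it Step 2: Two instants are coupled.} Fix a large integer $B$. Let $Q$ be the quantile function of $\Gamma_B$, let $U$ be uniform on $(0,1)$, and put $\Gamma=Q(U)$ and $\Gamma'=Q(1-U)$. By the central limit theorem and convergence of second moments, $(Q-B)/\sqrt B$ tends in $L^2(0,1)$ to the normal quantile function as $B\to\infty$. By the symmetry of the normal law,
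\[
\sigma_B^2:=\mathrm{Var}(\Gamma-\Gamma')/B\to4.
\]
Set $x(t)=x(0)$ for $t<0$, and define
\[
\Phi(u,t)=\max_i\{x_i(u)-(T^Bx(t))_i\}\in[-1,1].
\]
For $t\ge g^2$, (\ref{lip}) shows that $\Phi(u,t)$ is within $B/g$ of $\max_i\{x_i(u)-x_i(t)\}$.

Let $u,t\ge2g^2$. Write $\Phi(u,t)=x_i(u)-x_j(t)$, where a walk of length $B$ runs from $i$ to $j$. With $\xi=\Pr(\Gamma>2g^2)$, Lemma 3 gives
\begin{align*}
x_i(u)&\le\Ex\,x_j(u-\Gamma')+\xi,\\
x_j(t)&\ge\Ex\,(T^Bx(t-\Gamma))_j-\xi.
\end{align*}
Therefore
\begin{equation}\label{sub}
\Phi(u,t)\le\Ex\,\Phi(u-\Gamma',t-\Gamma)+2\xi.
\end{equation}

Take $t_0\ge(L+3)g^2$ and $u_0\in[t_0,t_0+g]$. Generate $(u_l,t_l)$ by repeatedly subtracting independent copies of $(\Gamma',\Gamma)$, for $J=\lfloor Lg^2/B\rfloor$ steps. Let $\nu$ be the first $l$ such that $u_l-t_l\notin[0,g]$, or $\min\{u_l,t_l\}<2g^2$, or $l=J$. Iterating (\ref{sub}) up to $\nu$ gives
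\[
\Phi(u_0,t_0)\le\Ex\,\Phi(u_\nu,t_\nu)+2J\xi,
\]
and $J\xi=o(1)$ because $\Gamma$ has an exponential tail.

With probability $1-o(1)$, all subtracted amounts are at most $\sqrt g$ and, by the law of large numbers, $u_J,t_J\ge2g^2$. On this event, if $u_\nu-t_\nu\notin[0,g]$, then $u_\nu-t_\nu$ is within $\sqrt g$ of $0$ or $g$. In that case $\Phi(u_\nu,t_\nu)\le o(1)$ by (\ref{lip}) and (\ref{per}). Hence
\[
\Phi(u_0,t_0)\le\Pr\big(0\le u_l-t_l\le g,\ \forall l\le J\big)+o(1).
\]
Pass to any subsequence along which $(u_0-t_0)/g$ converges. By Donsker's theorem, the upper limit of this probability is at most the probability that a Brownian motion with variance parameter $\sigma_B^2$ stays in $[0,1]$ for a time $L$. For every starting point, the sine expansion bounds the latter by
\[
\frac4\pi\sum_{l\text{ odd}}\frac1l\,e^{-l^2\pi^2\sigma_B^2L/2}\le2e^{-\pi^2\sigma_B^2L/2},
\]
provided that $\sigma_B\ge1$. Since $B$ can be arbitrarily large,
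\begin{equation}\label{mod}
x(u)\le x(t)+2e^{-2\pi^2L}+o(1),
\end{equation}
uniformly for $t\ge(L+3)g^2$ and $0\le u-t\le g$.

{\it Step 3: Different nodes are compared.} Let $t=(L+3)g^2$, and let $j$ minimize $x_j(t)$. From any node $i$, there is a walk through $c$ to $j$ of some length $k\in(3n-g,3n]$. By (\ref{cher}) and (\ref{lip}), $x_i(t+k)\le x_j(t)+\sqrt{3n}/g$. Box invariance and (\ref{mod}) then give
\[
x_j(t)\le x_i(t+3n)\le x_j(t)+2e^{-2\pi^2L}+o(1).
\]
Eventually $3n\le g^2$, which finishes the argument. $\hfill\Box$

{\it Theorem 2:} For each $\theta>0$ there is a constant $C_\theta$, depending only on $\theta$, such that under Assumption 1 every trajectory satisfies
\[
\|x(t)-x^*\|=O(e^{-t/\lambda}),\quad\lambda=(1+\theta)\frac{g^2}{2\pi^2}+C_\theta n.
\]
The implied constant may depend on the graph and the trajectory.

{\it Proof:} Choose $L\ge1$ such that
\[
(2\pi^2L-\ln3)/(L+4)\ge2\pi^2/(1+\theta).
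\]
Take $\alpha$ from Lemma 7, and let $C_\theta=120(2+1/\alpha)$.

First let the graph be strongly connected with zero weights. If $n\le\alpha g^2$, iterate Lemma 7. Otherwise, Theorem 1 gives $\tau(R)\le83(2+1/\alpha)n\le C_\theta n\ln2$. The claim holds in both cases.

In general, normalize at $x^*$, so that $x(t)\to0$. For large $t$, only tight arcs attain the minima in (\ref{bmc}). Consider a strongly connected component of the graph of tight arcs that no tight arc leaves. It is a class, so it has a cycle of length at most $g$, and it eventually evolves on its own. By the first case, its states are $O(e^{-t/\lambda})$. This is trivial if it is a single node.

Every node reaches such a component along tight arcs, and $\dot x_i\le-x_i+x_j$ for each tight arc $(i,j)$. Since $\lambda>1$, there is $C$ with $x_i(t)\le Ce^{-t/\lambda}$ for all $i$. The sum of the states on a zero cycle is non-increasing and tends to zero, so it is nonnegative. Hence $x_i(t)\ge-nCe^{-t/\lambda}$ at every critical node. The tight arcs among the remaining nodes form an acyclic graph. Integrating (\ref{bmc}) in reverse topological order extends the estimate to these nodes. $\hfill\Box$

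Assumption 1 can now be dropped. Let $\chi_i$ be the least mean of a cycle reachable from $i$.

{\it Corollary 2:} Let $\gamma_n$ be the supremum of the numbers $\gamma$ such that, on every graph with $n$ nodes and arbitrary real weights, each trajectory has the form $x(t)=t\chi+z+O(e^{-\gamma t})$ with $z$ constant. Then $n^2\gamma_n\to2\pi^2$ as $n\to\infty$.

{\it Proof:} Every arc has $\chi_j\ge\chi_i$. Let $\mathbb G'$ consist of the arcs with $\chi_j=\chi_i$, with weights $w_{ij}-\chi_i$. It has no negative cycle. It satisfies Assumption 1, because $\chi$ is constant along a walk from $i$ to and around a cycle of mean $\chi_i$. The vector $y=x-t\chi$ obeys
\[
\dot y_i=-y_i+\min_{j\in\mathbb N(i)}\{y_j+w_{ij}-\chi_i+t(\chi_j-\chi_i)\}.
\]
An equilibrium of $\mathbb G'$ solves this equation for all large $t$. By nonexpansiveness, $y(t)$ is bounded, so it eventually follows the protocol on $\mathbb G'$. Theorem 2 with $g\le n$ gives $\liminf n^2\gamma_n\ge2\pi^2$.

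On a directed ring with zero weights, the protocol is linear and has the eigenvalue $e^{2\pi\mathrm i/n}-1$. Thus $\gamma_n\le1-\cos(2\pi/n)\le2\pi^2/n^2$. $\hfill\Box$

\section{Settling Time of Shortest Path Planning}\label{s4}

Much smaller constants are available in the usual shortest path setting, which includes that of \cite{zl}.

{\it Assumption 2:} Every node can reach a leader, and every cycle of followers has positive weight.

The critical nodes are then the leaders. Fix their states $a_c$, and let $x^*$ be the equilibrium (\ref{eq}). If all $a_c=0$, then $x_i^*$ is the shortest distance from $i$ to a leader.

Let $\rho(k)$ be the least reduced weight, with respect to $x^*$, of a walk of length $k$ that visits only followers. Put $\rho(k)=+\infty$ if there is none. Then $\rho(0)=0$, $\rho\ge0$, and $\rho(k+l)\ge\rho(k)+\rho(l)$. For $r\ge0$, define
\[
K(r)=\min\{k\mid\rho(k)>r\}.
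\]
Splitting a walk into a path and cycles shows that $K(r)\le n+r/\mu$.

Given $R>0$, let $\beta(t)$ be the largest value of $\|x(t)-x^*\|$ over all initial states with the given leader states and $\|x(0)-x^*\|\le R$. This function is non-increasing. The worst-case settling time is $t_\delta=\min\{t\mid\beta(t)\le\delta\}$.

{\it Theorem 3:} Under Assumption 2, for all $t\ge0$ and integers $k\ge0$,
\begin{equation}\label{prof}
R\Pr(N_t\le k)-\rho(k)\le\beta(t)\le\Ex\,(R-\rho(N_t))_+,
\end{equation}
where $a_+=\max\{a,0\}$. For $0<\delta\le R/4$ and $\Lambda=\ln(R/\delta)$,
\begin{gather}
\sqrt{K(R-2\delta)}-\sqrt\Lambda\le\sqrt{t_\delta}\le\sqrt{K(R)}+\sqrt\Lambda,\label{root}\\
(K(R)+\Lambda)/9\le t_\delta\le2(K(R)+\Lambda).\label{fac}
\end{gather}

{\it Proof:} Normalize at $x^*$, and use Lemma 3 with $B=\infty$. Follow tight arcs from $i_0$. If $i_k$ is a follower, then $\rho(k)=0$, and otherwise $x_{i_k}(0)=0$. So $x_{i_k}(0)\le(R-\rho(k))_+$, which bounds $x_{i_0}(t)$ from above. This part is the estimate of \cite{hzm}. A walk that meets a leader stays there, so $T^kx(0)\ge-(R-\rho(k))_+$. This bounds $x_{i_0}(t)$ from below and proves the right side of (\ref{prof}).

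For the left side, we may assume $\rho(k)<\infty$. Start every follower at $-R$. Take a walk attaining $\rho(k)$ and continue it along tight arcs. Lemma 3 gives $x_{i_0}(t)\le\rho(k)-R\Pr(N_t\le k)$.

The Chernoff exponent $t-k+k\ln(k/t)$ of the Poisson law is at least $(\sqrt t-\sqrt k)^2$. Hence $e^{-(\sqrt t-\sqrt k)^2}$ bounds $\Pr(N_t\le k)$ for $k\le t$, and bounds $\Pr(N_t\ge k)$ for $k\ge t$. Since $\beta(t)\le R\Pr(N_t\le K(R))$, the right side of (\ref{root}) follows.

Let $K'=K(R-2\delta)$. If $\sqrt t<\sqrt{K'}-\sqrt\Lambda$, then (\ref{prof}) with $k=K'-1$ gives $\beta(t)>(R-\delta)-(R-2\delta)=\delta$. This proves the left side of (\ref{root}).

Finally, $k=0$ in (\ref{prof}) gives $t_\delta\ge\Lambda$, so (\ref{root}) yields $K'\le4t_\delta$. Superadditivity of $\rho$ gives $K(R)\le2K(R/2)\le2K'$. Thus $K(R)+\Lambda\le9t_\delta$. The upper bound in (\ref{fac}) follows by squaring (\ref{root}). $\hfill\Box$

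{\it Remark 1:} Suppose that $\mu<\infty$. Averaging over the starting nodes of a cycle of mean $\mu$ gives $\rho(k)\le k\mu$, so $K(r)>r/\mu$. For a fixed graph and fixed $\delta$, (\ref{root}) therefore gives
\[
t_\delta=R/\mu+O(\sqrt{R\ln R}),\quad R\to\infty.
\]
On an undirected graph, $\mu$ is the least weight of an edge joining two followers. Once such an edge exists, an exponential estimate with fixed constants, such as that considered in \cite{mw}, requires a restriction on the initial states.

\section{Examples and Applications}\label{s5}

The examples below are evaluated analytically. The first two use strongly connected graphs with zero weights. There, $\kappa$ is the least $s$ such that, for all $k\ge s$, every ordered pair of nodes is joined by a walk with length in $[k,k+\sqrt s]$.

\subsection{Illustrative Example with Two Rings}

Let two directed rings of lengths $g$ and $g+b$ share one node, where $b$ divides $g$. The closed walks at this node have lengths $ag+a'b$ with $0\le a'\le a$. These include all multiples of $b$ from $g^2/b$ on, so $\kappa=O(g^2/b+b^2)$.

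Conversely, all these lengths are multiples of $b$, so $\sqrt\kappa\ge b-1$. None lies strictly between $a(g+b)$ and $(a+1)g$. Taking $a=\lceil\kappa/g\rceil$ gives $\sqrt\kappa\ge g-ab-1$, and hence $g\le\kappa b/g+4\sqrt\kappa$. By Theorem 1, the time constant is of exact order $g^2/b+b^2$. It is of order $n^2$ for $b=1$ and for $b=g$, but of order $n^{4/3}$ for $b=g^{2/3}$.

\subsection{Comparison with the Bellman--Ford Iteration}

Now let the rings have lengths $g\ge2$ and $g^2+1$, so that $n=g^2+g$. Theorem 1 gives $\tau(R)\le249n$. Let $u$ be $0$ at the shared node and $1$ elsewhere. No closed walk at this node has length $k=g^3-g^2-1$, the Frobenius number of the two ring lengths. Some walk of length $k$ does end there, so $V(T^ku)=V(u)=1$.

Thus the discrete iteration makes no progress in $V$ for about $n^{3/2}$ rounds, whereas the continuous protocol halves $V$ in time $O(n)$. The two processes need not reach the same consensus value.

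\subsection{Application to Maze Solving}

Consider a maze modeled by a connected undirected graph with unit weights, whose destinations are leaders with state zero. Let $H=\max_ix_i^*\ge2$. A walk of length $k$ among followers has reduced weight at least $k+1-H$. On the other hand, a walk can descend from distance $H$ to distance $1$ and then cross its last edge back and forth, at reduced weight $2$ per round trip. Hence $H+r-2<K(r)\le H+r$.

For $R\ge1$ and $\Lambda=\ln(4R)$, Theorem 3 gives
\[
\sqrt{H+R-3}-\sqrt\Lambda\le\sqrt{t_{1/4}}\le\sqrt{H+R}+\sqrt\Lambda.
\]
So $t_{1/4}=(1+o(1))(H+R)$ as $H+R\to\infty$, uniformly over all such mazes and regardless of the number of nodes. Since the distances are integers, from time $t_{1/4}$ on every minimizing neighbor of a follower lies on a shortest path.

\section{Conclusions}\label{s6}

On a fixed graph that admits an equilibrium, the time constant of biased min-consensus with a common gain is determined, within absolute factors, by the walk index. The directed ring has the slowest asymptotic rate to leading order in $n$. For shortest path planning with positive cycles, the worst-case settling time is governed by the longest nearly optimal walk among followers and by the logarithm of the error reduction. We leave open whether the ring is exactly the slowest graph for each $n\ge4$, and how the index should be modified for unequal gains.

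\end{document}
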